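\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{remm}{Remark}

\newenvironment{proof}{\noindent {\em Proof.}}{\hfill $\square$\medskip}

\newcommand{\real}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ret}{\operatorname{ret}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{frontmatter}

\title{Prescribed quadratic cone fields characterize normally hyperbolic attractors up to a change of coordinates}
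\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a compact attractor of a complete $C^1$ vector field has a normally hyperbolic
inertial manifold, of any positive dimension and codimension, if and only if a smooth
diffeomorphism of its entire basin onto a vector bundle makes the system uniformly dominant,
with a positive state-dependent rate, for the standard quadratic cone field of the bundle.
The metrics and the connection that define the cone field can be prescribed in advance.
For asymptotically stable normally hyperbolic arcs, circles, and tori with trivial normal
bundle, the cone can be taken constant. The proof rests on a Nash--Kuiper approximation that
controls the derivative of the induced metric along the flow.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A linear system $\dot x=Ax$ contracts the quadratic cone $\{x^TPx\geq 0\}$ as soon as
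\begin{equation}
\label{eq:linear}
A^TP+PA+2\lambda P>0
\end{equation}
for some $\lambda$. A solution $P$ of signature $(p,n-p)$ exists exactly when $p$ eigenvalues
of $A$ have real part above $-\lambda$ and the others have real part below it. A linear change
of coordinates then brings $P$ to the form $\operatorname{diag}(I_p,-I_{n-p})$. Up to
coordinates, a single cone serves all linear systems with $p$ dominant modes.

There are two ways to carry \eqref{eq:linear} to nonlinear systems. The first keeps the cone
\emph{constant}. It leads to monotone systems for $p=1$ \cite{HSmith}, to
Poincar\'e--Bendixson theorems for $p=2$ \cite{RSmith,Sanchez}, and for general $p$ to
dominance theory \cite{FS19} and to the cone conditions of inertial manifold theory
\cite{MPS,KZ}. A constant cone allows one to compare trajectories that are far apart, but it
looks like a restrictive assumption.

The second way, \emph{differential positivity} \cite{FS16}, lets the cone depend on the state.
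Forni, Mauroy and Sepulchre \cite{FMS} used this freedom to prove a converse theorem: some cone
field is contracted on the basin of every compact normally hyperbolic attractor of dimension
one. Their cone field is built from the flow. It is continuous and piecewise differentiable,
and they leave open whether it can be made $C^1$.

The present paper shows that the cone field does not have to be built from the flow. As in the
linear case, it can be fixed beforehand and the coordinates can do the work. Moreover, the
restriction to dimension one can be removed.

\begin{thm}
\label{thm:intro}
Suppose that a compact attractor of a complete $C^1$ vector field on an $n$-manifold lies in a
connected normally hyperbolic invariant manifold $\calS$, closed in the basin, of dimension
$1\leq p<n$. Choose any complete metric on $\calS$, and any fibre metric and compatible
connection on its normal bundle. Then a smooth diffeomorphism of the basin onto this bundle
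makes the system uniformly contract the cone field
\[
|\text{horizontal component}|\ \geq\ |\text{vertical component}| \ .
\]
The cone can be taken constant if $\calS$ is diffeomorphic to $\real^p$, is a circle, or is a
torus with trivial normal bundle.
\end{thm}

The precise statement, Theorem \ref{thm:main}, is an equivalence. Already for $p=1$ it
strengthens \cite{FMS}: the cone field is $C^\infty$ and flat, and on the basin of an
asymptotically stable normally hyperbolic arc the system is smoothly conjugate to a strongly
monotone system on $\real^n$.

The main difficulty appears for $p\geq 2$. Normal hyperbolicity provides a metric on $\calS$
adapted to the flow. This metric has curvature, so in general no diffeomorphism turns it into
the prescribed one. We recover it approximately by corrugating $\calS$ in one normal direction.
The classical corrugations of Nash and Kuiper \cite{Nash,Kuiper} approximate a metric
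uniformly. That is not enough here, because the contraction of a cone field also involves the
derivative of the metric along the flow. We show that this derivative can be controlled too.

Section \ref{sec:dominance} describes the cone fields and the dominance property.
Section \ref{sec:behavior} derives normal hyperbolicity from dominance.
Section \ref{sec:corrugations} contains the approximation theorem, which is used in
Section \ref{sec:converse} to prove Theorem \ref{thm:intro}. Section \ref{sec:why} shows by two
examples that neither the quadratic cone nor the bending of $\calS$ is an artefact of the proof.

\section{Dominance on a model space}
\label{sec:dominance}

Throughout the paper, smooth means $C^\infty$, $\calX$ is a smooth Riemannian $n$-manifold, and
$f$ is a complete $C^1$ vector field on $\calX$ with flow $\psi^t$. For a field $T$ of
functions, linear maps or quadratic forms on the tangent spaces, the derivative along the
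linearized flow is
\[
\dot T(v)=\calL_fT(v):=\frac{d}{dt}\Big|_{t=0}T(\partial\psi^t(x)v) \qquad v\in T_x\calX \ .
\]
A quadratic form and its polarization are denoted by the same letter.

\begin{defi}[model space]
Let $1\leq p<n$. A model space is a smooth vector bundle $\pi:E\to M$ of rank $n-p$, with a
fibre metric and a compatible connection $\nabla$, over a connected complete smooth Riemannian
$p$-manifold $M$ without boundary. For $\xi\in T_zE$ let $\xi_h=\partial\pi\,\xi$, and let
$\xi_v\in E_{\pi z}$ be the vertical component defined by $\nabla$. Set
\[
|\xi|^2=|\xi_h|^2+|\xi_v|^2,\qquad Q(\xi)=|\xi_h|^2-|\xi_v|^2,\qquad \calK=\{Q\geq 0\} \ .
\]
\end{defi}

We identify $M$ with the zero section and write $y(z)$ for the point $z$ regarded as a vector of
its fibre. Since $\pi$ and $|y|$ are $1$-Lipschitz, closed bounded subsets of $E$ are compact.
On the products $\real^p\times\real^{n-p}$ and $\mathbb T^p\times\real^{n-p}$, with
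coordinates $(u,y)$, $\calK$ is the constant cone $|\delta u|\geq|\delta y|$. The same holds on
the two cylinders
\begin{equation}
\label{eq:cylinders}
E_\pm=(\real\times\real^{n-1})\big/\,(u,y)\sim(u+1,R_\pm y),\qquad
R_\pm=\operatorname{diag}(\pm1,1,\dots,1) \ .
\end{equation}

\begin{defi}[uniform dominance]
\label{def:dominance}
A complete $C^1$ vector field $Y$ on $E$ is uniformly dominant if there are $\varepsilon>0$ and
a continuous function $\lambda:E\to[\lambda_0,\lambda_1]\subset(0,\infty)$ such that
\begin{equation}
\label{eq:dominance}
\calL_YQ+2\lambda Q\ \geq\ \varepsilon|\cdot|^2 \qquad\text{on } E \ ,
\end{equation}
and if, for some constant $C$,
\begin{equation}
\label{eq:growth}
-C|\cdot|^2\leq\calL_Y|\cdot|^2\leq C|\cdot|^2\ \text{ on } E,\qquad |Y|\leq C\ \text{ on } M \ .
\end{equation}
\end{defi}

We denote the flow of $Y$ by $\phi^t$. Uniform dominance contracts $\calK$ uniformly. Indeed,
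along the linearized flow the ratio $\vartheta=Q(\xi)/|\xi|^2$ obeys
$\frac{d}{dt}\vartheta\geq\varepsilon-(2\lambda_1+C)|\vartheta|$. It thus increases at rate at
least $\varepsilon/2$ while $0\leq\vartheta\leq\vartheta_0:=\varepsilon/(4\lambda_1+2C)$. Hence
$\partial\phi^t$ sends $\calK\setminus\{0\}$ into the interior of $\calK$ for $t>0$, and
\begin{equation}
\label{eq:strict}
\partial\phi^t\,\calK\ \subseteq\ \calR:=\{Q\geq\vartheta_0|\cdot|^2\}
\qquad\forall t\geq 2\vartheta_0/\varepsilon \ .
\end{equation}
For $p=1$, an orientation of $M$ splits $\calK$ into two convex pointed cones, each of which is
preserved by continuity. Then \eqref{eq:strict} is uniform strict differential positivity in
the sense of \cite[Definition 1]{FMS}.

On $E=\real^n$, with $P=\operatorname{diag}(I_p,-I_{n-p})$, inequality \eqref{eq:dominance}
becomes
\begin{equation}
\label{eq:LMI}
\partial Y(z)^TP+P\,\partial Y(z)+2\lambda(z)P\ \geq\ \varepsilon I\qquad\forall z\in\real^n \ .
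\end{equation}
Averaging over the segment between two solutions gives
$\frac{d}{dt}Q(z-z')+2\bar\lambda Q(z-z')\geq\varepsilon|z-z'|^2$, where $\bar\lambda$ is the
mean of $\lambda$ on the segment. The flow is therefore strongly monotone:
\begin{equation}
\label{eq:monotone}
z-z'\in\calK\setminus\{0\}\ \Longrightarrow\
\phi^t(z)-\phi^t(z')\in\operatorname{int}\calK\qquad\forall t>0 \ .
\end{equation}

\begin{remm}
Up to the sign of $P$, \eqref{eq:LMI} is the finite-dimensional form of the strong cone
condition of Kostianko and Zelik \cite{KZ}. With a constant rate $\lambda$ it is the strict
$p$-dominance of \cite{FS19}. The rates obtained in this paper depend on the state.
\end{remm}

\section{The asymptotic behavior of a dominant system}
\label{sec:behavior}

In this section $Y$ is uniformly dominant. In flat space the conclusions belong to the
classical theory of cone conditions \cite{MPS,KZ,FS19}. We give proofs that cover every model
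space. Put $\Lambda_t(z)=\int_0^t\lambda(\phi^s(z))\,ds$ and
$\tilde\xi(t)=e^{\Lambda_t(z)}\partial\phi^t(z)\xi$. Then \eqref{eq:dominance} says that
\begin{equation}
\label{eq:weighted}
\frac{d}{dt}Q(\tilde\xi)\ \geq\ \varepsilon|\tilde\xi|^2\ \geq\ \varepsilon|Q(\tilde\xi)| \ .
\end{equation}

\subsection{Convergence to graphs}

A $C^1$ map $F$ from a $p$-manifold into $E$ is called \emph{spacelike} if $F^*Q>0$.

\begin{lem}
\label{lem:graph}
If $F$ is spacelike, and $\pi F$ is proper and homotopic to a diffeomorphism onto $M$, then
$\pi F$ is a diffeomorphism. The image of $F$ is the graph of a $C^1$ section $k$ with
$|\nabla k|<1$ at every point.
\end{lem}

\begin{proof}
$\pi F$ is a proper local diffeomorphism, hence a covering. It is onto on fundamental groups,
so it has one sheet. The bound on $\nabla k$ restates $F^*Q>0$.
\end{proof}

\begin{lem}
\label{lem:tracking}
Let $k$ be a $C^1$ section with $|\nabla k|\leq\kappa<1$ and let $w=y-k\circ\pi$. For all
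$z\in E$ and $t\geq0$ there is a point $z_t$ on the graph of $k$ such that
$\pi\phi^t(z_t)=\pi\phi^t(z)$ and
\[
\dist(z,z_t)\leq\frac{2|w(z)|}{1-\kappa},\qquad
|y(\phi^t(z))-y(\phi^t(z_t))|\leq\frac{2|w(z)|}{1-\kappa}\,e^{-\lambda_0t} \ .
\]
\end{lem}

\begin{proof}
Let $H$ be the preimage under $\phi^t$ of the fibre through $\phi^t(z)$. It is a closed
connected $C^1$ submanifold of dimension $n-p$. For $\xi$ tangent to $H$ the vector
$\partial\phi^t\xi$ is vertical, so \eqref{eq:weighted} gives
\begin{equation}
\label{eq:vertical}
e^{2\lambda_0t}|\partial\phi^t\xi|^2\leq-Q(\xi)\leq|\xi|^2 \ .
\end{equation}
In particular $|\xi_h|\leq|\xi_v|$, and $\nabla_\xi w=\xi_v-\nabla_{\xi_h}k$ has norm at least
$(1-\kappa)|\xi|/\sqrt2$. Thus $\nabla w$ maps each tangent space of $H$ isomorphically onto the
fibre. At any point where $w\neq0$, the function $|w|$ therefore decreases at rate at least
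$(1-\kappa)/\sqrt2$ in some unit direction tangent to $H$.

Let $\dist_H$ be the length distance of $H$. The function
$|w|+\frac{1-\kappa}{2}\dist_H(z,\cdot)$ is continuous and proper on $H$, so it has a minimum
point $z_t$. By the previous paragraph $w(z_t)=0$. Comparison with the value at $z$ gives
$\dist_H(z,z_t)\leq2|w(z)|/(1-\kappa)$, and \eqref{eq:vertical} gives the second estimate.
\end{proof}

\subsection{The invariant graph}

We write $m(L)=\min_{|v|=1}|Lv|$ for the minimum norm of a linear map.

\begin{prop}
\label{prop:direct}
There is a $C^1$ section whose graph $\calS$ is invariant and contains every compact invariant
set $\calA$ of $Y$. Over $\calA$ there are a continuous invariant splitting
$T_zE=T_z\calS\oplus N_z$, with $Q$ negative definite on $N_z$, and constants $C,\mu>0$ such
that
\begin{equation}
\label{eq:NH}
\|\partial\phi^t(z)|_{N_z}\|\leq Ce^{-\mu t}\min\{1,\,m(\partial\phi^t(z)|_{T_z\calS})\}
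\qquad\forall z\in\calA,\ t\geq0 \ .
\end{equation}
\end{prop}

\begin{proof}
\underline{Existence}.
Since $Y(\phi^t(z))=\partial\phi^t(z)Y(z)$, the bounds \eqref{eq:growth} show that the points
of $M$ move a bounded distance in bounded time. Thus $\pi\phi^t|_M$ is proper. By
Lemma \ref{lem:graph}, for $t\geq 0$ the set $\phi^t(M)$ is the graph of a section $k_t$ with
$|\nabla k_t|<1$. Lemma \ref{lem:tracking} with $k=0$ gives
\begin{equation}
\label{eq:kt}
|y(\phi^t(z))-k_t(\pi\phi^t(z))|\leq2e^{-\lambda_0t}|y(z)| \ .
\end{equation}
Taking $z$ on the graph of $k_s$ we get $\sup|k_{t+s}-k_t|\leq Ce^{-\lambda_0t}$ for
$0\leq s\leq1$. Hence $k_t$ converges uniformly to a bounded section $k$, whose graph $\calS$
is invariant. Applying \eqref{eq:kt} to points of $\calA=\phi^{-t}(\calA)$ shows that
$\calA\subseteq\calS$.

\underline{Splitting}.
Define
\[
W_z=\{\xi:Q(\tilde\xi(t))\geq0\ \ \forall t\leq0\},\qquad
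N_z=\{\xi:Q(\tilde\xi(t))\leq0\ \ \forall t\geq0\} \ .
\]
By \eqref{eq:weighted}, $\xi\in W_z$ if and only if $\int_{-\infty}^0|\tilde\xi|^2<\infty$, and
$\xi\in N_z$ if and only if $\int_0^\infty|\tilde\xi|^2<\infty$. So these are invariant linear
subspaces, on which $Q$ is respectively positive and negative definite. $N_z$ contains any
limit, as $t\to\infty$, of the preimages under $\partial\phi^t(z)$ of the vertical subspaces.
It therefore has dimension $n-p$. Being defined by a closed condition, it is continuous in $z$.

\underline{Differentiability}.
Fix $z\in\calS$ and consider, in a chart, all limits of vectors $c_j(z_j-z_j')$ with
$c_j\in\real$ and $z_j,z_j'\in\calS$ tending to $z$. These sets of limit secants are
independent of the chart and invariant under $\partial\phi^t$. Take normal coordinates at
$\pi z$ and an orthonormal frame of $E$ whose connection form vanishes at $\pi z$. On small
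balls the sections $k_t$, and so $k$, are Lipschitz with constant arbitrarily close to $1$.
Hence limit secants lie in $\calK$ and, by invariance, in $W_z$. They project onto
$T_{\pi z}M$, so $W_z$ is the graph of a linear map $J$, and
\[
k(u)-k(u')-J(u-u')=o(|u-u'|)\qquad\text{as } u,u'\to\pi z \ .
\]
A map with this property at every point is $C^1$. Moreover $T_z\calS=W_z$.

\underline{Rates}.
Over the compact set $\calA$, $|Q|$ is comparable to $|\cdot|^2$ on $W$ and on $N$. For
$t\geq0$, \eqref{eq:weighted} then gives
$|\partial\phi^t\xi|\leq Ce^{-\Lambda_t-\varepsilon t/2}|\xi|$ on $N$ and
$|\partial\phi^t\xi|\geq C^{-1}e^{-\Lambda_t}|\xi|$ on $W$. Since $\Lambda_t\geq0$,
\eqref{eq:NH} follows.
\end{proof}

\section{Corrugations along a flow}
\label{sec:corrugations}

\subsection{One more derivative in the direction of the flow}

A normally hyperbolic manifold may be only $C^1$, even when $f$ is smooth. We therefore work
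with objects that have an extra derivative in the direction of $f$ only.

A continuous field $T$, defined over an open set, an invariant $C^1$ submanifold or a compact
invariant set, is called \emph{regular} if $\dot T$ exists and is continuous. We set
$\|T\|_f=\sup(|T|+|\dot T|)$ and write $\|T\|_{f,\calA}$ for the supremum over $\calA$. A $C^1$
map $F$ is \emph{of class $C^1_f$} if $\dot F=\partial F\,f$ is $C^1$. We fix a closed smooth
embedding $E\subset\real^{n'}$ and a smooth retraction $\ret$ of a neighborhood onto $E$, so
that maps into $E$ can be averaged and patched.

If $F$ is $C^1_f$, differentiating $F\circ\psi^t-F=\int_0^t\dot F\circ\psi^s\,ds$ shows that
$\partial F$ is regular, with derivative $\partial\dot F$. Thus $F^*Q$ is regular, and on
compact sets $C^1$ convergence of $F$ and $\dot F$ implies convergence of $F^*Q$ in
$\|\cdot\|_f$. If $F$ is also a diffeomorphism, then $F_*f=\dot F\circ F^{-1}$ is a $C^1$
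vector field.

We use the standard properties of the strong $C^1$ topology \cite[Chapter 2]{Hirsch}: smooth
maps are dense, embeddings and diffeomorphisms form open sets, and inversion and composition
with diffeomorphisms are continuous. The next lemma is a form of the Friedrichs commutator
lemma, cf.\ \cite{DL}.

\begin{lem}
\label{lem:smoothing}
Let $\Psi$ be a $C^1_f$ map from an open subset of $\calX$ into $E$. There are smooth maps
$\Phi$ with $(\Phi,\dot\Phi)$ arbitrarily close to $(\Psi,\dot\Psi)$ in the strong $C^1$
topology.
\end{lem}

\begin{proof}
Using $\ret$ and a locally finite partition of unity, it suffices to treat a real $C^1_f$
function $u$ with compact support in a chart. Let $u_s=u*\varrho_s$ be its mollification and
let $v=\partial_iu$. The distribution $f\cdot\nabla v$ equals the continuous function
$\partial_i\dot u-\partial_if\cdot\nabla u$. Furthermore
$f\cdot\nabla v_s-(f\cdot\nabla v)_s=\int v(x')K_s(x,x')\,dx'$, where
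\[
K_s(x,x')=(f(x)-f(x'))\cdot\nabla\varrho_s(x-x')+\operatorname{div}f(x')\,\varrho_s(x-x') \ .
\]
As a function of $x'$ this kernel has integral zero, bounded $L^1$ norm, and support in
$|x-x'|\leq s$. So the integral tends to zero uniformly as $s\to 0$. It follows that
$\partial_i(f\cdot\nabla u_s)=\partial_if\cdot\nabla u_s+f\cdot\nabla v_s$ tends uniformly to
$\partial_i\dot u$.
\end{proof}

\subsection{Removing one square}

The first-order term in the construction below is the hyperbolic version of Kuiper's
corrugation, used by Boukholkhal \cite{Boukholkhal} to approximate metrics uniformly by
spacelike embeddings. It leaves an error of size $1/\omega$ oscillating at frequency $\omega$,
whose derivative is not small. A second-order term cancels part of this error, in the spirit of
the integration by parts of Cao, Hirsch and Inauen \cite{CHI}. The key point is that the rest
can be removed by corrugations whose phases are constant along the flow.

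\begin{lem}
\label{lem:step}
Let $\Omega\subset\real^p$ be an open cube, $Q$ a smooth field of quadratic forms of signature
$(p,n-p)$ on an open set $O\subseteq\real^n$, $p<n$, and $F:\Omega\to O$ a smooth map. Let
$l\neq0$ be a linear function on $\real^p$ and let $a\in C_c^\infty(\Omega)$ be such that
\[
\gamma:=F^*Q-a^2\,dl^2>0 \ .
\]
For every $\delta>0$ there is a smooth $F':\Omega\to O$, equal to $F$ outside a compact set
independent of $\delta$, with
\[
|F'-F|+|F'^*Q-\gamma|+|\partial_1(F'^*Q-\gamma)|<\delta \ ,
\]
where $\partial_1$ is the derivative in the first coordinate.
\end{lem}

\begin{proof}
\underline{The corrugation}.
Let $\zeta$ be the vector field that is $F^*Q$-orthogonal to $\ker dl$ and has $dl(\zeta)=1$.
Write $\partial F\,\zeta=re$ with $r>0$ and $Q(e)=1$. Then $r^2-a^2=\gamma(\zeta)>0$. Since
$\Omega$ is contractible, there is a smooth field $\nu$, $Q$-orthogonal to the image of
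$\partial F$, with $Q(\nu)=-1$.

Let $I(\alpha)=1+\alpha^2/4+\dots$ be the mean of $\cosh(\alpha\cos\theta)$ over a period. The
map $\alpha\mapsto\operatorname{sgn}(\alpha)\sqrt{1-I(\alpha)^{-2}}$ is a smooth diffeomorphism
of $\real$ onto $(-1,1)$. Let $\alpha(x)$ be the preimage of $a/r$ and abbreviate
$I=I(\alpha(x))$, so that $r^2/I^2=r^2-a^2$. Set
\begin{align*}
e_\theta&=\cosh(\alpha\cos\theta)\,e+\sinh(\alpha\cos\theta)\,\nu \ ,\\
\nu_\theta&=\sinh(\alpha\cos\theta)\,e+\cosh(\alpha\cos\theta)\,\nu \ ,\\
L(x,\theta)&=\partial F+r\,(e_\theta/I-e)\,dl \ .
\end{align*}
$L$ agrees with $\partial F$ on $\ker dl$ and sends $\zeta$ to $re_\theta/I$. With $Q$
evaluated at $F(x)$, it follows that $Q(L\,\cdot)=\gamma$ and that $\nu_\theta$ is
$Q$-orthogonal to the image of $L$. The means of $L$ and $\nu_\theta$ in $\theta$ are
$\partial F$ and $I\nu$. In particular $\Gamma(x,\theta)=\int_0^\theta r(e_s/I-e)\,ds$ is
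$2\pi$-periodic in $\theta$, and it vanishes for $x\notin\operatorname{supp}a$. Given a smooth
$\Delta(x,\theta)$ with the same two properties, put, for large $\omega$,
\[
F_\omega(x)=F(x)+\omega^{-1}\Gamma(x,\omega l(x))+\omega^{-2}\Delta(x,\omega l(x)) \ .
\]
Then $\partial F_\omega=L+\omega^{-1}(\partial_x\Gamma+\partial_\theta\Delta\,dl)
+\omega^{-2}\partial_x\Delta$, and Taylor's formula yields
\begin{equation}
\label{eq:expansion}
F_\omega^*Q=\gamma+\omega^{-1}\big[R+2\,dl\;Q(\partial_\theta\Delta,L\,\cdot)\big](x,\omega l)
+\omega^{-2}R_2(x,\omega l,\omega^{-1}) \ .
\end{equation}
Here $R=2Q(\partial_x\Gamma\,\cdot,L\,\cdot)+(\partial_\Gamma Q)(L\,\cdot)$ does not depend on
$\Delta$, and $\partial_\Gamma Q$ is the derivative of the coefficients of $Q$ in the direction
$\Gamma$. Both $R$ and $R_2$ are smooth, periodic in $\theta$, and zero for
$x\notin\operatorname{supp}a$. The last term of \eqref{eq:expansion} is thus $O(\omega^{-1})$
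in $C^1$.

\underline{The case $\partial_1l=0$}.
Take $\Delta=0$. Applying $\partial_1$ to \eqref{eq:expansion} produces no factor $\omega$, so
$F'=F_\omega$ works for large $\omega$.

\underline{The case $\partial_1l\neq0$}.
Now $dl,dx_2,\dots,dx_p$ is a basis of covectors. There is therefore a unique decomposition
\[
R=R^\perp+2\,dl\;\gamma(X,\cdot)
\]
where $X(x,\theta)\in\real^p$ and $R^\perp(x,\theta)$ is a quadratic form in $dx_2,\dots,dx_p$.
The vector $LX$ lies in $\operatorname{im}\partial F\oplus\real\nu$, so its mean in $\theta$ can
be written uniquely as $\partial F\,c(x)+c_0(x)I\nu$. The function $L(c-X)+c_0\nu_\theta$ has
mean zero. Let $\Delta$ be its primitive in $\theta$ that vanishes at $\theta=0$. The bracket in
\eqref{eq:expansion} becomes $R^\perp+2\,dl\,\gamma(c,\cdot)$, and its second term does not
depend on $\theta$. Hence
\[
F_\omega^*Q=\gamma+\omega^{-1}R^\perp(x,\omega l)+O_{C^1}(\omega^{-1}) \ .
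\]
If $p=1$ then $R^\perp=0$ and we are done. Otherwise choose linear functions $l_j$ of
$x_2,\dots,x_p$ whose squares form a basis of the quadratic forms in these variables, and write
$R^\perp=\sum_jb_j(x,\theta)\,dl_j^2$. Take a constant $b>\max_j\sup|b_j|$ and a function
$\chi\in C_c^\infty(\Omega)$ equal to $1$ on $\operatorname{supp}a$. The functions
$a_j=\omega^{-1/2}\chi\,(b+b_j(x,\omega l))^{1/2}$ are smooth, and
\[
F_\omega^*Q-\sum_ja_j^2\,dl_j^2
=\gamma-\omega^{-1}b\chi^2\sum_jdl_j^2+O_{C^1}(\omega^{-1})=\gamma+O_{C^1}(\omega^{-1}) \ .
\]
Fix $\omega$ so large that this form is positive definite and that its $C^1$ distance to
$\gamma$, added to $\sup|F_\omega-F|$, is below $\delta/2$. Since $\partial_1l_j=0$, the first
case removes the finitely many terms $a_j^2\,dl_j^2$ one after another. The errors can be taken
small enough to preserve positivity and to add up to less than $\delta/2$. All modifications
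take place in $\operatorname{supp}\chi$.
\end{proof}

\subsection{Approximation of a metric and of its derivative}

\begin{prop}
\label{prop:NK}
Let $\calS\subset\calX$ be an invariant $C^1$ submanifold of dimension $p$ without boundary,
$\calA\subseteq\calS$ a compact invariant set, and $F_0:\calS\to E$ a spacelike map into a model
space. Let $g$ be a regular Riemannian metric on $\calS$ with $g<F_0^*Q$ on $\calA$. For every
$\delta>0$ there is a spacelike map $F$, of class $C^1_f$ near $\calA$, homotopic to $F_0$ and
equal to it outside a compact set, such that
\[
\|F^*Q-g\|_{f,\calA}<\delta \ .
\]
\end{prop}

\begin{proof}
\underline{Removing a defect}.
Let $F$ be spacelike and put $D=F^*Q-g$. Let $\chi:\calS\to[0,1]$ be $C^1$, with compact support
in the open set where $D>0$. The form $F^*Q-\chi^2D$ is positive definite, being a convex
combination of $F^*Q$ and $g$. We claim that it can be approximated by forms $F'^*Q$, with $F'$
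uniformly close to $F$ and equal to it outside a fixed compact set,
\begin{itemize}
\item[(a)] uniformly, in all cases;
\item[(b)] in $\|\cdot\|_f$, if $F$ is $C^1_f$ and $f\neq0$ near $\operatorname{supp}\chi$. In
this case $F'$ is $C^1_f$ wherever $F$ is.
\end{itemize}

Every positive definite form is a combination, with positive coefficients, of some basis of
squares $dl_k^2$. Indeed, this holds for the sum of the basis $dx_i^2$, $(dx_i+dx_j)^2$, $i<j$,
and all positive definite forms are congruent. The coefficients remain positive for nearby
forms. We can therefore cover $\operatorname{supp}\chi$ by finitely many relatively compact
coordinate cubes $\Omega_j$, such that $F(\overline\Omega_j)$ lies in a chart of $E$ and
$D=\sum_kc_{jk}^2\,dl_{jk}^2$ on $\Omega_j$, with $l_{jk}$ linear and $c_{jk}$ positive and
continuous.

In case (b) we use flow boxes, that is, $C^1$ charts in which the flow is the translation of
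$x_1$. In such a chart the dot is $\partial_1$, the $c_{jk}$ are regular, and smooth functions
of the coordinates are $C^1_f$.

Choose $C^1$ functions $\chi_j$ with compact support in $\Omega_j$ and $\sum\chi_j^2=\chi^2$.
Then $\chi^2D=\sum_{j,k}(\chi_jc_{jk})^2dl_{jk}^2$, and we remove these terms one at a time. At
each step we first mollify the amplitude $\chi_jc_{jk}$ in the coordinates of $\Omega_j$. Using
a cutoff, we also mollify the current map near a smaller closed cube whose interior contains
the support of the amplitude. These operations change the amplitude arbitrarily little in
$C^0$ and the map arbitrarily little in $C^1$. In case (b) the same is true of their
$\partial_1$ derivatives. We then apply Lemma \ref{lem:step} in the smaller cube. There are
finitely many steps and the error of each is as small as we wish. So positivity and the
inclusions in the charts of $E$ persist, and the claim follows. Note that $F'$ is homotopic to
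$F$ when it is close enough.

\underline{Fixed points}.
Below, $C$ denotes constants that depend only on $f$ and $\calA$. Apply (a) to $F_0$, with
$\chi$ equal on $\calA$ to a constant slightly smaller than $1$. We obtain $F_1$ whose defect
$D_1=F_1^*Q-g$ satisfies $D_1>0$ and $|D_1|<\delta$ on $\calA$. After a further $C^1$-small
change we may assume that, near $\calA$, $F_1$ is the restriction of a smooth map. It is then
$C^1_f$ there, and $D_1$ is regular.

At a fixed point $x\in\calA$ we have $\partial\psi^t(x)=e^{t\partial f(x)}$, hence
$\dot D_1(v)=2D_1(v,\partial f(x)v)$. By continuity and compactness there is $\tau>0$ such that
\[
|\dot D_1|\leq C\delta\qquad\text{on } \calA\cap\{|f|\leq2\tau\} \ .
\]
Fix a smooth nondecreasing function $\sigma$ equal to $0$ on $[0,1]$ and to $1$ on
$[2,\infty)$. Let $\chi$ be the product of $\sigma(|f|/\tau)$ with a cutoff that equals $1$ near
$\calA$ and is supported where $F_1$ is $C^1_f$ and $D_1>0$. Along trajectories in $\calA$ we
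have $\big|\frac{d}{dt}|f|\big|\leq C|f|$. Thus $|\dot\chi|\leq C$ on $\calA$,
\emph{independently of $\tau$}, and
\[
\|(1-\chi^2)D_1\|_{f,\calA}\leq C\delta \ .
\]
Finally, (b) approximates $F_1^*Q-\chi^2D_1=g+(1-\chi^2)D_1$ in $\|\cdot\|_f$. As $\delta$ was
arbitrary, the proposition is proved.
\end{proof}

\section{Normally hyperbolic attractors}
\label{sec:converse}

By an \emph{attractor} we mean a nonempty compact set $\calA$ that is invariant and
asymptotically stable. Its basin $\calB$ is open and invariant, compact subsets of $\calB$ are
attracted uniformly, and $\calA$ has arbitrarily small open forward invariant neighborhoods.

\begin{defi}
\label{def:inertial}
A normally hyperbolic inertial manifold of $\calA$ is a connected invariant $C^1$ submanifold
$\calS\supseteq\calA$ without boundary, closed in $\calB$, for which there is a continuous
invariant splitting $T_x\calX=T_x\calS\oplus N_x$ over $\calA$ satisfying \eqref{eq:NH} for the
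flow $\psi^t$. It is modelled on $E$ if there is a $C^1$ diffeomorphism $F_0:\calS\to M$ such
that $F_0^*E$ is isomorphic, as a topological vector bundle, to the normal bundle of $\calS$.
\end{defi}

Every such $\calS$ of dimension $1\leq p<n$ is modelled on some $E$, since $C^1$ manifolds and
vector bundles carry smooth structures \cite{Hirsch}. The condition does not involve the
metrics or the connection of $E$. A compact connected normally hyperbolic attracting manifold
without boundary is its own inertial manifold. Manifolds with boundary are covered as follows.

\begin{remm}
\label{rem:inflowing}
Let $\calD\subset\calB$ be a compact connected $C^1$ submanifold with boundary that contains
$\calA$. Suppose that $f$ is tangent to $\calD$ and points strictly inward along
$\partial\calD$. Then $\calS=\bigcup_{t\geq0}\psi^{-t}(\calD)$ is an invariant submanifold,
closed in $\calB$. Indeed, $\partial\calD$ is disjoint from $\calA$, so the trajectories from a
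compact set $\calC\subset\calB$ avoid $\partial\calD$ after some time $t_0$. Hence
$\calS\cap\calC\subseteq\psi^{-t_0}(\calD\setminus\partial\calD)$. Since $\calS$ is $\calD$ with
an open collar attached, it is diffeomorphic to $\calD\setminus\partial\calD$.
\end{remm}

Here is the full form of Theorem \ref{thm:intro}.

\begin{thm}
\label{thm:main}
Let $\calA$ be an attractor of a complete $C^1$ vector field $f$ on an $n$-manifold, with basin
$\calB$. Let $E$ be any model space of dimension $n$, with base of dimension $1\leq p<n$. The
following are equivalent.
\begin{itemize}
\item[(i)] $\calA$ has a normally hyperbolic inertial manifold modelled on $E$.
\item[(ii)] There is a $C^\infty$ diffeomorphism $\Phi:\calB\to E$ such that $\Phi_*f$ is
uniformly dominant.
\end{itemize}
\end{thm}

\begin{proof}
The normal bundle of a graph is isomorphic to the vertical bundle, so
Proposition \ref{prop:direct} shows that (ii) implies (i). We assume (i) from now on.

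\underline{Adapted forms on $\calA$}.
For $x\in\calA$ and $t\geq0$ let
\[
a_t(x)=\log\|\partial\psi^t(x)|_{N_x}\|,\qquad
b_t(x)=\max\{0,-\log m(\partial\psi^t(x)|_{T_x\calS})\} \ .
\]
By \eqref{eq:NH} there is $T>0$ with $a_T+b_T\leq-2$. The continuous function
$\lambda=(b_T-a_T)/(2T)$ satisfies
\[
\lambda\geq1/T,\qquad a_T/T\leq-\lambda-1/T,\qquad b_T/T\leq\lambda-1/T \ .
\]
Both $a$ and $b$ are subadditive along the flow. Cut $[0,t]$ at the times $s,s+T,s+2T,\dots$
and average over $s\in[0,T]$. This gives $a_t(x)\leq T^{-1}\int_0^ta_T(\psi^s(x))\,ds+C$, and
the same bound for $b$. Extend $\lambda$ continuously to $\calB$ and put
$\Lambda_t(x)=\int_0^t\lambda(\psi^s(x))\,ds$. For $x\in\calA$ we obtain
\begin{equation}
\label{eq:decay}
e^{\Lambda_t(x)}|\partial\psi^t(x)v|\leq Ce^{-|t|/T}|v|
\quad\text{if } v\in N_x,\ t\geq0,\ \text{ or } v\in T_x\calS,\ t\leq0 \ .
\end{equation}
Define on $\calB$ the regular positive definite forms
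\[
g(v)=\int_{-T'}^0e^{2\Lambda_t}|\partial\psi^tv|^2dt,\qquad
h(v)=\int_0^{T'}e^{2\Lambda_t}|\partial\psi^tv|^2dt \ .
\]
They satisfy
\begin{align*}
(\dot g+2\lambda g)(v)&=|v|^2-e^{2\Lambda_{-T'}}|\partial\psi^{-T'}v|^2 \ ,\\
(\dot h+2\lambda h)(v)&=e^{2\Lambda_{T'}}|\partial\psi^{T'}v|^2-|v|^2 \ .
\end{align*}
For $T'$ large, \eqref{eq:decay} gives, over $\calA$,
\begin{equation}
\label{eq:adapted}
\dot g+2\lambda g>0\ \text{ on } T\calS,\qquad \dot h+2\lambda h<0\ \text{ on } N \ .
\end{equation}

\underline{Dominance on $\calA$}.
Regard $F_0:\calS\to M$ as a spacelike map into $E$. Restrict $g$ to $T\calS$ and multiply it by
a small constant, so that $g<F_0^*Q$ on $\calA$. Proposition \ref{prop:NK} provides $F$ such
that the first inequality in \eqref{eq:adapted} holds with $F^*Q$ in place of $g$. By
Lemma \ref{lem:graph}, $F$ embeds $\calS$ as the graph of a compactly supported section of
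slope less than $1$.

We extend $\partial F$ to the normal directions. Extend $N$ to a continuous complement of
$T\calS$ over all of $\calS$, which is possible because complements form an affine bundle. Let
$\nu$ be the $Q$-orthogonal complement of $\partial F(T\calS)$. The form $Q$ is negative
definite on $\nu$. The vertical bundle is another complement and $\pi F$ is homotopic to $F_0$,
so $\nu\cong(\pi F)^*E\cong F_0^*E\cong N$.

Take a continuous isomorphism $N\to\nu\subset\real^{n'}$ and approximate it by the restriction
of a smooth $\real^{n'}$-valued one-form $J$ on $\calB$. Let $\Pi_x:\real^{n'}\to\nu_x$ be the
Euclidean projection onto $T_{F(x)}E$ followed by the $Q$-orthogonal projection. If the
approximation is fine enough, $\Pi J:N\to\nu$ is an isomorphism. Let $H$ be the positive
$h$-symmetric operator on $N$ with $h(Hv,v)=-Q(\Pi Jv)$, and define
\[
L(v_1+v_2)=\partial F\,v_1+\Pi JH^{-1/2}v_2\qquad v_1\in T_x\calS,\ v_2\in N_x \ .
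\]
This is a continuous field of isomorphisms $T_x\calX\to T_{F(x)}E$ over $\calS$, and
\[
G(v_1+v_2):=Q(L(v_1+v_2))=F^*Q(v_1)-h(v_2) \ .
\]
Over $\calA$ the splitting is invariant, so $\dot G+2\lambda G>0$ there. Moreover $L$ is regular
over $\calA$. To see this, use a frame adapted to the splitting and transported by the
linearized flow. The matrix of $L$ is then a smooth function of $F$ and of the matrices of
$\partial F$, $J$ and $h$, all of which are regular.

\underline{Dominance in a neighborhood of $\calA$}.
The submanifold $\calS$ is $C^1$ and closed in $\calB$, and $L$ is a continuous extension of
$\partial F$. In charts we thus have $F(x')-F(x)-L_x(x'-x)=o(|x'-x|)$, locally uniformly for
$x,x'\in\calS$. Whitney's extension theorem \cite{Whitney}, followed by $\ret$, gives a $C^1$
map $\Phi_0$ into $E$ with $\Phi_0=F$ and $\partial\Phi_0=L$ on $\calS$. Since $F$ is a closed
embedding and $L$ is invertible, $\Phi_0$ is an open embedding of some neighborhood $\calU$ of
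$\calS$.

To gain a derivative along the flow we average in time, as in \cite{Hart}. Let $\chi$ be a
smooth cutoff with compact support in $\calU$, equal to $1$ near $\calA$. Let $\widetilde\Phi$
be a smooth approximation of $\Phi_0$, and set
\[
\overline\Phi=\frac1\tau\int_0^\tau\Phi_0\circ\psi^t\,dt,\qquad
\Phi_1=\ret\big(\chi\overline\Phi+(1-\chi)\widetilde\Phi\big) \ .
\]
Since $\calL_f\overline\Phi=(\Phi_0\circ\psi^\tau-\Phi_0)/\tau$ is $C^1$, the map $\Phi_1$ is
$C^1_f$. For small $\tau$ and suitable $\widetilde\Phi$ it is as close as we wish to $\Phi_0$ in
the strong $C^1$ topology. We can therefore assume that $\Phi_1$ is an open embedding and that
$\calS'=\Phi_1(\calS)$ is the graph of a bounded $C^1$ section $k$ over $M$, with
$|\nabla k|\leq\kappa<1$.

Over $\calA$, the pair $(\overline\Phi,\partial\overline\Phi)$ is a time average of the
pullbacks of the regular pair $(F,L)$. It converges to $(F,L)$ in $\|\cdot\|_{f,\calA}$ as
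$\tau\to0$. Hence $\Phi_1^*Q=\overline\Phi{}^*(\ret^*Q)$ converges to $G$ in that norm. For small
$\tau$, the $C^1$ vector field $Y_0=(\Phi_1)_*f$ consequently satisfies
\begin{equation}
\label{eq:local}
\calL_{Y_0}Q+2\lambda Q\geq2\varepsilon|\cdot|^2\qquad\text{on } \calV
\end{equation}
for some $\varepsilon>0$ and some neighborhood $\calV$ of $\calA'=\Phi_1(\calA)$, relatively
compact in $\Phi_1(\calU)$. Here $\lambda$ has been transported to $\calA'$ and extended
continuously to $E$, with values in a compact subinterval of $(0,\infty)$.

\underline{Dominance on $E$}.
We extend the germ of $Y_0$ at $\calA'$ to a uniformly dominant vector field. Choose a smooth
$\beta:E\to[0,1]$ supported in $\Phi_1(\calU)$, equal to $1$ on $\calV$ and positive on
$\calS'$, such that for $Z=\beta Y_0$ the fields $Z$, $\calL_ZQ$ and $\calL_Z|\cdot|^2$ are
bounded. One can take $\beta=\beta_0+(1-\beta_0)\sum_{j\geq1}c_j\beta_j$, where $\beta_0$ is a
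compactly supported cutoff for $\calV$, the $\beta_j$ are bump functions whose supports are
locally finite in $E$ and whose positivity sets cover $\calS'$, and the $c_j>0$ are small
enough. Let $C_1>0$ be such that $\calL_ZQ+2\lambda Q\geq-C_1|\cdot|^2$.

To restore dominance outside $\calV$ we push vertically towards $\calS'$. Put $w=y-k\circ\pi$.
Take a smooth $b:M\to[0,1]$ with $|\partial b|\leq1$ that vanishes on $\pi(\calA')$ and is a
positive constant outside a small neighborhood of that set. Let
\[
s=\big(|w|^2+(b\circ\pi)^2\big)^{1/2} \ .
\]
Then $s=0$ on $\calA'$ and, if the neighborhood is small, $\{s\leq s_0\}\subseteq\calV$ for some
$s_0>0$. Also $|w|\leq s$, and $|\partial s|\leq2$ where $s>0$.

Let $\rho=\rho(s)$ be a smooth nondecreasing function vanishing near $0$, and consider the
vertical $C^1$ vector field $V=-\rho w$. Its linearized flow keeps $\xi_h$ constant and moves
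$\xi_v$ with velocity $-\nabla_\xi(\rho w)$. Therefore $\calL_V|\cdot|^2=-\calL_VQ$ and
\begin{equation}
\label{eq:LV}
\calL_VQ(\xi)=2\rho\,\langle\xi_v,\xi_v-\nabla_{\xi_h}k\rangle
+2\rho'\,\partial s(\xi)\,\langle\xi_v,w\rangle \ .
\end{equation}
It follows that
\[
\calL_VQ+\rho Q\geq\big((1-\kappa)\rho-4s\rho'\big)|\cdot|^2 \ .
\]
This suggests letting $\rho$ grow like a small power of $s$. With $\eta=(1-\kappa)/8$ and
$\sigma$ as in the proof of Proposition \ref{prop:NK}, we take
\[
\rho(s)=K\,\sigma(s/\delta)\Big(\frac{s}{1+s}\Big)^{\eta} \ .
\]
Then $s\rho'\leq\eta\rho+C_2K\delta^\eta$, with $C_2$ depending only on $\sigma$, so that
\begin{equation}
\label{eq:push}
\calL_VQ+\rho Q\geq4\big(\eta\rho-C_2K\delta^\eta\big)|\cdot|^2 \ .
\end{equation}
First choose $K$ with $4\eta K(s_0/(1+s_0))^\eta\geq C_1+2\varepsilon$. Then choose
$\delta\leq s_0/2$ with $4C_2K\delta^\eta\leq\varepsilon$. The vector field $Y=Z+V$ satisfies
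\[
\calL_YQ+2(\lambda+\rho/2)Q\geq\varepsilon|\cdot|^2\qquad\text{on } E \ .
\]
On $\{s\leq s_0\}$ this follows from \eqref{eq:local} and \eqref{eq:push}, and on
$\{s\geq s_0\}$ from \eqref{eq:push} and the choice of $K$. The bounds \eqref{eq:growth} hold by
\eqref{eq:LV}, because $\rho$, $s\rho'$ and $k$ are bounded. Since $|Y|\leq C(1+|y|)$, the field
$Y$ is complete. Thus $Y$ is uniformly dominant, and it equals $Y_0$ near $\calA'$.

\underline{Conjugacy on $\calB$}.
The set $\calA'$ is an attractor of $Y$, since $Y=Y_0$ near it. We show that its basin is $E$.
On $\calS'$ we have $Y=\beta Y_0$ with $0<\beta\leq1$. So $\calS'$ is invariant, and its
trajectories are time changes of those of $Y_0$. They converge to $\calA'$, because $\beta$ has
a positive lower bound on the compact closure of each forward $Y_0$-orbit in $\calS'$. For
arbitrary $z\in E$, Lemma \ref{lem:tracking} gives points $z_t$ in a fixed compact subset of
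$\calS'$ with $\dist(\phi^t(z),\phi^t(z_t))\to0$. This subset is attracted uniformly, so
$\phi^t(z)$ converges to $\calA'$.

We now spread the local conjugacy by the flows, as in \cite{LM,EKR}. Let $\calU_0\subseteq\calU$
be an open forward invariant neighborhood of $\calA$ with $Y=Y_0$ on $\Phi_1(\calU_0)$. For
$t\geq0$ the maps
\[
\phi^{-t}\circ\Phi_1\circ\psi^t:\ \psi^{-t}(\calU_0)\to\phi^{-t}(\Phi_1(\calU_0))
\]
are $C^1$ diffeomorphisms that extend one another. Their domains exhaust $\calB$ and their
images exhaust $E$. They define a $C^1$ diffeomorphism $\Psi:\calB\to E$ with
$\dot\Psi=Y\circ\Psi$. In particular $\Psi$ is $C^1_f$.

By Lemma \ref{lem:smoothing} there is a smooth diffeomorphism $\Phi:\calB\to E$ for which
$\Phi_*f=\dot\Phi\circ\Phi^{-1}$ is arbitrarily close to $Y$ in the strong $C^1$ topology. The
inequalities \eqref{eq:dominance} and \eqref{eq:growth} survive with $\varepsilon/2$ and $C+1$,
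and $\Phi_*f$ is complete because $f$ is. This proves (ii).
\end{proof}

Every vector bundle over $\real^p$ is trivial, so flat model spaces give the following.

\begin{cor}
\label{cor:flat}
Let $\calA$ be an attractor of a complete $C^1$ vector field and let $1\leq p<n$. Then $\calA$
has a normally hyperbolic inertial manifold diffeomorphic to $\real^p$ if and only if there are
smooth coordinates mapping its basin onto $\real^n$ in which \eqref{eq:LMI} and
\eqref{eq:growth} hold, with a continuous rate bounded between positive constants. In these
coordinates the flow satisfies \eqref{eq:monotone}. The same equivalence holds for inertial
$p$-tori with trivial normal bundle, with $\mathbb T^p\times\real^{n-p}$ in place of $\real^n$.
\end{cor}

Next we specialize to the curves considered in \cite{FMS}. We state asymptotic stability
explicitly. It is also used in the second step of the proof given there.

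\begin{cor}
\label{cor:curve}
Let $f$ be a complete $C^1$ vector field on an $n$-manifold, $n\geq2$. Let $\calC$ be a compact
connected $C^1$ curve that is forward invariant, asymptotically stable, and normally
hyperbolic in the sense of \eqref{eq:NH}. There is a smooth diffeomorphism of its basin onto
$\real^n$ if $\calC$ is an arc, and onto $E_+$ or $E_-$ if $\calC$ is a circle, which makes the
system uniformly strictly differentially positive for the constant cone
$\delta u\geq|\delta y|$. For an arc, the resulting system on $\real^n$ is strongly monotone.
\end{cor}

\begin{proof}
A forward invariant circle is invariant, and \eqref{eq:cylinders} lists the two vector bundles
of rank $n-1$ over it. So Theorem \ref{thm:main} applies with $\calS=\calA=\calC$.

If $\calC$ is an arc, $\calA=\bigcap_{t\geq0}\psi^t(\calC)$ is an attractor with the same basin.
At an endpoint $x$, either $f$ points strictly inward or $f(x)=0$. In the second case
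$T_x\calC$ is an eigenline of $\partial f(x)$ whose eigenvalue exceeds the real parts of all the
others. The pseudo-unstable manifold theorem \cite[Section 5]{HPS} then gives a locally
invariant $C^1$ curve through $x$ tangent to this line. Attach a short piece of its outer half
to $\calC$. Apart from $x$, this piece lies in the basin and outside $\calC$, so $f$ does not
vanish on it. The stability of $\calC$ forces $f$ to point towards $x$. We obtain an arc $\calD$
as in Remark \ref{rem:inflowing}, and with it a normally hyperbolic inertial manifold
diffeomorphic to $\real$. The conclusions follow from Theorem \ref{thm:main},
\eqref{eq:strict} and \eqref{eq:monotone}.
\end{proof}

Corollary \ref{cor:curve} strengthens \cite[Theorem 3]{FMS}, which followed the Koopman
operator constructions of \cite{MFS} for fixed points and limit cycles. The pointwise condition
\eqref{eq:NH} is weaker than the separation by constant rates assumed in \cite{FMS}, and the
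cone field $\Phi^*\calK$ is smooth, which settles the regularity question raised there.

In higher dimension, adapted metrics and quadratic forms such as \eqref{eq:adapted} are a
standard tool on compact invariant sets \cite{Lewowicz,Gourmelon}, and a converse theorem for
$p$-dominance is known for switched linear systems \cite{BJ}. In these works the forms depend
on the system. Eldering, Kvalheim and Revzen \cite{EKR} identify the basin of a normally
attracting manifold with its normal bundle and linearize the flow on it. Their conjugacy is in
general only a homeomorphism, and its differentiability requires additional rate conditions.
Theorem \ref{thm:main} needs no such conditions. Finally, constant cones
\cite{RSmith,Sanchez,FS19,KZ} and group-invariant cone fields \cite{MS} usually appear as
sufficient conditions for low-dimensional behavior. Corollary \ref{cor:flat} shows that, in
finite dimension and up to coordinates, the strong cone condition is also necessary for a
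normally hyperbolic inertial manifold diffeomorphic to $\real^p$.

\section{Why quadratic cones, and why corrugations?}
\label{sec:why}

The quadratic cone of Corollary \ref{cor:curve} cannot be replaced by the positive orthant.
Consider the bistable system
\[
\dot u=\frac{u-u^3}{1+u^2},\qquad \dot y=(-2+i)\,y\qquad (u,y)\in\real\times\mathbb C \ .
\]
The first right-hand side has derivative at least $-1$ on $[-1,1]$, so $[-1,1]\times\{0\}$ is a
normally hyperbolic attractor. If the system were cooperative in some coordinates, its Jacobian
$J$ at an endpoint would have nonnegative off-diagonal entries. Then
$\operatorname{tr}J^2\geq\sum J_{ii}^2\geq(\operatorname{tr}J)^2/3$. But the eigenvalues are $-1$
and $-2\pm i$, which gives $\operatorname{tr}J^2=7<25/3$.

Nor can one ask in general that $\Phi$ send the inertial manifold onto the zero section. Let $M$
be a two-sphere with a metric whose isometry group is finite, and let $\calX=E=M\times\real$
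with the product structure. Take a nontrivial smooth flow of period $1$ on $M$, together with
$\dot y=-\mu y$. The attractor $M\times\{0\}$ is normally hyperbolic for every $\mu>0$. Suppose
that, for arbitrarily small $\mu$, some $\Phi$ as in Theorem \ref{thm:main} maps it onto the zero
section.

On the line $N_z$ of Proposition \ref{prop:direct}, $Q$ is negative and $\partial\phi^1$ is
multiplication by $e^{-\mu}$. So \eqref{eq:weighted} gives $\Lambda_1\leq\mu$. For $\xi$ tangent
to $M$, the quantity $e^{\Lambda_t}|\partial\phi^t\xi|$ increases with $t$ and
$\partial\phi^1\xi=\xi$. Hence every $\phi^t|_M$ is $e^\mu$-Lipschitz, and so is its inverse. By
the Arzel\`a--Ascoli theorem these maps are uniformly close to isometries when $\mu$ is small.
They form a path through the identity and the isometry group is finite, so they are all close
to the identity. This contradicts Newman's theorem \cite{Newman}, by which a nontrivial
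periodic homeomorphism of $M$ has an orbit of diameter at least a positive constant depending
only on $M$. For small $\mu$, then, the attractor has to be bent away from the zero section.

\section{Conclusions}
\label{sec:conclusions}

For compact attractors of complete $C^1$ vector fields, the existence of a normally hyperbolic
inertial manifold of positive dimension and codimension is equivalent, up to smooth coordinates
on the basin, to uniform dominance on a model space. The dynamics determines the topology of
the model space and leaves its geometry free. When the topology admits a flat model, a constant
cone is no more restrictive than a state-dependent one for these attractors. The rate that we
construct depends on the state. We do not determine when it can be chosen constant.

\end{document}
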